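\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{An elementary proof of second-order efficiency for two-sample double sequential testing in the shifted exponential models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} This paper revisits the double sequential test of Rajput and Joshi for the difference between the locations of two shifted exponential populations. Their main theorem states that each expected sample size equals the optimal fixed sample size plus a constant near $-1/4$, up to a vanishing error. Its proof rests on nonlinear renewal theory. We give a short, self-contained proof that uses no renewal theorem and no central or local limit theorem. A deterministic inequality removes the group sampling phase, and the independence of a gamma sum from its proportions gives the exact conditional law of the overshoot. The constant is $1-1/\gamma=-0.2550\ldots$, where $\gamma\in(0,1)$ solves $1-\gamma=e^{-2\gamma}$. The expansions of the type I error probability and of the regret follow for every pilot size $m\geq3$. We also show that the accompanying claim of risk efficiency is false: the risk ratio tends to infinity.

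\section{Introduction}\label{sec1}
In reliability, medicine and environmental studies, a waiting time often cannot fall below some threshold, and one wishes to compare the thresholds of two populations. Under shifted exponential models, the number of observations needed for this comparison is proportional to the unknown scale parameters. Sequential procedures estimate these parameters while sampling, and the basic question is how many observations this costs. Readers may consult \citet{SvW} for the one-sample problem, and \citet{MH} and \citet{ZB} for two samples.

Recently, \citet{RJ} proposed a test that weighs the type II error probability against the sampling cost and collects data by the double sequential scheme of \citet{Hu}. Their main result, Theorem~1 of that paper, is the first- and second-order efficiency of the sample sizes. Their Theorems~2 and~3 concern the type I error probability and the risk. The essential estimates are imported from \citet{W77}, whose theory they apply to two different stopping rules. Our purpose is to show that this theory is not needed here.

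The contributions of this paper are as follows.
\begin{enumerate}
\item We show that, on every sample path, the double sequential sample size lies between two purely sequential sample sizes with fixed pilot samples. The group phase therefore needs no probabilistic analysis.
\item We prove the efficiency theorem in full from textbook facts about sums of exponential variables, with the constant in closed form.
\item We deduce the type I error and regret expansions for $m\geq3$. They were stated for $m\geq8$ and $m\geq4$, respectively.
\item We find the exact order of the risk. It contradicts Theorem~3(i) of \citet{RJ}, which is the one assertion of their three theorems that we do not recover.
\end{enumerate}

Section~\ref{sec2} recalls the testing problem. Section~\ref{sec3} describes the sampling strategy, relates our argument to earlier work and states the results. Section~\ref{sec4} concludes, and the proofs are collected in the \hyperref[app]{Appendix}.

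\section{The Problem Formulation}\label{sec2}
We keep the setting of \citet{RJ}. Let $X_1,X_2,\ldots$ and $Y_1,Y_2,\ldots$ be independent random samples from the densities $\sigma_i^{-1}\exp\{-(t-\mu_i)/\sigma_i\}I(t\geq\mu_i)$, with $i=1$ and $i=2$, respectively. Write $X_{n(1)}$ and $Y_{n(1)}$ for the minima of the first $n$ observations. For $n\geq2$, the scales are estimated by
\[
U_n^{(1)}=\frac1{n-1}\sum_{j=1}^n\big(X_j-X_{n(1)}\big),\qquad
U_n^{(2)}=\frac1{n-1}\sum_{j=1}^n\big(Y_j-Y_{n(1)}\big).
\]
The hypotheses are $H_0:\mu_1-\mu_2=\Delta_0$ and $H_1:\mu_1-\mu_2=\Delta_1$, where $\delta=\Delta_1-\Delta_0>0$. With sample sizes $\boldsymbol N=(N_1,N_2)$, the test rejects $H_0$ when $X_{N_1(1)}-Y_{N_2(1)}>b$. Its risk is
\begin{equation}\label{risk}
R_{\boldsymbol N}=A\,\PP(\text{Type II error})+\frac{c_1}{\sigma_1}\E(N_1)+\frac{c_2}{\sigma_2}\E(N_2),
\end{equation}
where $A,c_1,c_2>0$. For a level $0<\alpha\leq1/2$, put
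\[
d_\alpha=\frac1\delta\log\frac{A\delta}{4\alpha(c_1+c_2)},\qquad
l_1=-\log(2\alpha),\qquad l_2=\delta d_\alpha-l_1 .
\]
The critical value, the optimal fixed sample sizes under proportional allocation, and their risk are
\[
b=\Delta_0+\frac{l_1}{d_\alpha}=\Delta_1-\frac{l_2}{d_\alpha},\qquad
n_i^*=\sigma_id_\alpha,\qquad
R_{\boldsymbol n^*}=(c_1+c_2)\big(d_\alpha+\delta^{-1}\big).
\]
The restriction on $\alpha$ is the requirement $b\geq\Delta_0$ of the original formulation. All limits are taken as $q=-\log(c_1+c_2)\to\infty$ with the other parameters fixed. Thus $n_i^*\sim\sigma_iq/\delta$ and $l_2=q+O(1)$.

\section{The Double Sequential Sampling Strategy}\label{sec3}
Fix a pilot size $m\geq2$, group sizes $k_i\geq1$ and proportions $\rho_i\in(0,1)$. Population $i$ is sampled in groups until time $T_i$, and then one observation at a time until time $N_i$, where
\begin{align}
T_i&=\inf\big\{n\in\{m,m+k_i,m+2k_i,\ldots\}: n\geq\rho_id_\alpha U_n^{(i)}\big\},\label{stage1}\\
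N_i&=\inf\big\{n\geq T_i: n\geq d_\alpha U_n^{(i)}\big\}.\label{stage2}
\end{align}
We do not require $k_i$ to divide $m-1$. The purely sequential rule with pilot size $m$ is
\begin{equation}\label{pure}
N_i'(m)=\inf\big\{n\geq m: n\geq d_\alpha U_n^{(i)}\big\}.
\end{equation}

\subsection{Why Can Renewal Theory Be Avoided?}
Rules of the form \eqref{pure} go back to \citet{Ans} and \citet{CR}. Their expected sample size depends, at second order, on the overshoot of the stopping boundary. \citet{W76,W77} found its limit law through a renewal theorem for curved boundaries, and \citet{LS} developed a general nonlinear renewal theory. The representation of $U_n^{(i)}$ as a sample mean, due to \citet{LoS}, brings shifted exponential data within this theory. \citet{Liu} and \citet{Hu} saved sampling operations by taking batches first and single observations afterwards.

\citet{RJ} take from Woodroofe the expansion of $\E N_i'$, a lower tail bound, and asymptotic normality with uniform integrability for both $N_i'$ and $T_i$. They then estimate $\PP(N_i'<T_i)$ and pass to $N_i$ by H\"older's inequality.

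Two features of the model permit a direct argument. First, $(n-1)U_n^{(i)}$ is nondecreasing, so the estimate cannot fall far within one group. This gives Lemma~\ref{lem1} below. Second, $U_n^{(i)}$ is independent of the ratios $U_r^{(i)}/U_n^{(i)}$, $r<n$. Given these ratios, the rule \eqref{pure} stops at $n$ exactly when $d_\alpha U_n^{(i)}$ falls in an interval of length at most two, on which its density is nearly constant. After conditioning on the stopping time, the height of this density cancels. We therefore never estimate the probability of stopping at a given time, or any renewal measure.

The remaining ingredients are borrowed. The reduction to the mean overshoot by Wald's identities is standard, and the description of the overshoot by a random walk staying on one side of a line is in \citet{W76,W77}. Reverse martingales were used for such rules by \citet{Sim}. Step~5 of the Appendix is the classical ruin calculation for exponential jumps \citep[Chapter~XII]{Fel}. For an elementary treatment of a different Poisson first passage problem, in which the overshoot is conditionally exponential, see \citet{Gne}.

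\subsection{Asymptotic Properties}
We first state the pathwise comparison, and then three theorems numbered as in \citet{RJ}. Let $\gamma=0.7968\ldots$ be the unique root in $(0,1)$ of $1-\gamma=e^{-2\gamma}$, and put
\[
a_2=1-1/\gamma=-0.2550\ldots.
\]

\begin{lemma}\label{lem1}
Let $m_i'=\max\{m,\lceil2k_i/(1-\rho_i)\rceil\}$. For every $d_\alpha>0$ and every sample path,
\[
N_i'(m)\leq N_i\leq N_i'(m_i').
\]
\end{lemma}

\begin{theorem}\label{thm1}
For the strategy \eqref{stage1}--\eqref{stage2} and $i=1,2$, as $q\to\infty$,
\begin{enumerate}[(i)]
\item $\E(N_i/n_i^*)\to1$ if $m\geq2$ \ [first-order efficiency],
\item $\E(N_i)=n_i^*+a_2+o(1)$ if $m>5/2$, that is, if $m\geq3$ \ [second-order efficiency].
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm2}
If $m\geq3$, then $\PP(\text{Type I error})=\alpha+b_1+o(q^{-1})$, where
\[
b_1=\frac{\alpha}{d_\alpha}\left[\frac{l_1^2+(1-2a_2)l_1}{2\sigma_1}+\frac{1-2a_2}{4}\left(\frac1{\sigma_1}-\frac1{\sigma_2}\right)\right].
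\]
\end{theorem}

\begin{theorem}\label{thm3}
If $m\geq2$, then $q^{m-1}R_{\boldsymbol N}$ stays between two positive constants for large $q$. Consequently,
\begin{enumerate}[(i)]
\item Risk ratio: $R_{\boldsymbol N}/R_{\boldsymbol n^*}\to\infty$,
\item Regret: $R_{\boldsymbol N}-R_{\boldsymbol n^*}$ has exact order $q^{1-m}$, and so is $o(q^{-1})$ if $m\geq3$.
\end{enumerate}
\end{theorem}

\begin{remark}
Rounding $a_2$ to $-1/4$ gives the approximate value of $b_1$ in \citet{RJ}, apart from a term of order $q^{-2}$ that belongs to the remainder. Their regret formula is $b_2-\frac14(c_1/\sigma_1+c_2/\sigma_2)+o(q^{-1})$, with an explicit $b_2=O(l_2^2e^{-l_2}/d_\alpha)$. Both explicit terms are $O(qe^{-q})$. That formula is thus equivalent to a regret of $o(q^{-1})$, and follows from Theorem~\ref{thm3}(ii).
\end{remark}

\begin{remark}
\citet{RJ} infer $R_{\boldsymbol N}/R_{\boldsymbol n^*}\to1$ from their regret formula. The inference fails because $R_{\boldsymbol n^*}$ has order $qe^{-q}$. Stopping at the pilot sample has probability of order $q^{1-m}$, and this event alone contributes far more than $R_{\boldsymbol n^*}$ to the risk. It can nevertheless be too rare to appear in a simulation.
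\end{remark}

\section{Concluding Thoughts}\label{sec4}
Second-order efficiency of the double sequential strategy reduces to a monotonicity inequality, Wald's identities and one ruin probability. The overshoot calculation uses the gamma law of the scale estimator, so it does not replace nonlinear renewal theory for general populations. Lemma~\ref{lem1} uses only monotonicity, and applies equally to rules based on the sample variance. Theorem~\ref{thm3} suggests a question for future work: how should the stopping rule or the critical value be modified to make the test risk efficient under \eqref{risk}?

\appendix
\section*{Appendix: Proofs}\phantomsection\label{app}
Let $S_j=W_1+\cdots+W_j$ be the partial sums of independent standard exponential variables. Besides the strong law and optional stopping at bounded times, we use three textbook facts \citep{CT,Fel}.
\begin{enumerate}[(a)]
\item \emph{Doob's inequality}, for the reverse martingale $S_j/j$:
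\[
\E\sup_{j\geq J}(S_j/j-1)^4\leq(4/3)^4\,\E(S_J/J-1)^4=O(J^{-2}).
\]
\item \emph{Wald's identities}: if $t$ is a stopping time with $\E t<\infty$, then $\E(S_t-t)=0$ and $\E(S_t-t)^2=\E t$.
\item $S_j$ has density $s^{j-1}e^{-s}/(j-1)!$ and is independent of $(S_1/S_j,\ldots,S_{j-1}/S_j)$.
\end{enumerate}

We begin with the purely sequential rule for one population, say the first, and drop the index $i$. Put
\[
\lambda=n^*,\qquad Z_n=d_\alpha U_n,\qquad \tau=N'(m)=\inf\{n\geq m:Z_n\leq n\}.
\]

\medskip\noindent\textbf{Step 1: Reduction to exponential sums.}
Standardize the observations so that $\mu=0$ and $\sigma=1$. Let $G_n=nX_{n(1)}$, $S_{n-1}=X_1+\cdots+X_n-G_n$ and $W_n=S_n-S_{n-1}$. Then $W_n$ equals $X_{n+1}-X_{n(1)}$ if this is positive, and $n(X_{n(1)}-X_{n+1})$ otherwise. The variables $X_{n(1)}$ and $X_{n+1}$ are independent exponentials with rates $n$ and $1$. By lack of memory, $W_n$ is standard exponential given which of them is smaller and its value. So $W_n$ and $G_{n+1}$ are independent standard exponentials. Both are functions of $(G_n,X_{n+1})$, and induction gives
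\begin{equation}\label{rep}
W_1,\ldots,W_{n-1},G_n\ \text{ are independent standard exponentials},\qquad Z_n=\frac{\lambda S_{n-1}}{n-1}.
\end{equation}
In particular $Z_n\to\lambda$ and $\tau<\infty$ almost surely. Write
\[
\tau-\lambda=D+H,\qquad D=Z_\tau-\lambda,\qquad H=\tau-Z_\tau .
\]
Since $(n-1)Z_n\geq(n-2)Z_{n-1}$, the overshoot $H$ is less than $2$ when $\tau>m$. Hence $0\leq H\leq m$ always.

\medskip\noindent\textbf{Step 2: A moment bound.}
By (c), $\PP(S_j\leq s)\leq s^j/j!\leq(es/j)^j$. Thus $\PP(Z_n\leq n)\leq(en/\lambda)^{n-1}$, and
\begin{equation}\label{early}
\PP(\tau\leq\lambda/3)\leq\sum_{n\geq m}(en/\lambda)^{m-1}(e/3)^{n-m}=O(\lambda^{1-m}).
\end{equation}
On this event $|D|\leq\lambda$. Off it, $|D|\leq\lambda\sup_{j\geq\lfloor\lambda/3\rfloor}|S_j/j-1|$. So (a) gives
\begin{equation}\label{fourth}
\E D^4=O(\lambda^{5-m}+\lambda^2).
\end{equation}
It follows that $\E\tau\sim\lambda$ for every $m\geq2$. In Steps 3--5 we assume $m\geq3$, so that $\E D^4=O(\lambda^2)$.

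\medskip\noindent\textbf{Step 3: Wald's identities.}
The variable $t=\tau-1$ is a stopping time for $(W_j)$, and
\[
\lambda(S_t-t)=tD=\lambda D+D(D+H-1).
\]
By (b), the left side has mean zero and $L^2$ norm asymptotic to $\lambda^{3/2}$. By \eqref{fourth}, the last term has $L^2$ norm $O(\lambda)$. Hence $\E D^2\sim\lambda$. Taking means now gives $\lambda\E D=-\E D^2+O(\sqrt\lambda)$, so $\E D\to-1$. Therefore
\begin{equation}\label{wald}
\E(\tau-\lambda)^2\sim\lambda,\qquad \E\tau=\lambda-1+\E H+o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: The overshoot given the stopping time.}
For $n>m$, let $V_n=n-\max_{m\leq r<n}rZ_n/Z_r$. This variable does not involve $\lambda$, and the choice $r=n-1$ shows that $V_n\leq2$. Since $Z_r>r$ is equivalent to $Z_n>rZ_n/Z_r$,
\[
\{\tau=n\}=\{0\leq n-Z_n<V_n\}.
\]
By (c), $Z_n$ is independent of $V_n$ and has density proportional to $z^{n-2}e^{-(n-1)z/\lambda}$. Hence, given $\tau=n$, the density of $H$ is proportional to
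\begin{equation}\label{density}
(1-x/n)^{n-2}e^{(n-1)x/\lambda}\;\PP(V_n>x),\qquad 0<x<2.
\end{equation}
We claim that, as $n\to\infty$,
\begin{equation}\label{psi}
\PP(V_n>x)\longrightarrow\psi(x):=\PP(S_h<2h-x\text{ for all }h\geq1),\qquad 0<x<2.
\end{equation}

The event $V_n>x$ requires $rZ_n/Z_r<n-x$ for all $m\leq r<n$. By the strong law, $\max_{m\leq r<n/2}rZ_n/Z_r\sim n/2$ almost surely. Dropping the conditions with $r<n/2$ thus changes the probability by $o(1)$. With $r=n-h$, the others read
\[
\frac{S_{n-1-h}}{S_{n-1}}>\frac{(n-h)(n-h-1)}{(n-1)(n-x)},\qquad1\leq h\leq n/2 .
\]
Reversing the order of $W_1,\ldots,W_{n-1}$ preserves their joint law and turns the left side into $1-S_h/S_{n-1}$. The conditions become
\begin{equation}\label{reversed}
S_h<\frac{S_{n-1}}{n-x}\left(2h-x-\frac{h(h-1)}{n-1}\right),\qquad1\leq h\leq n/2 .
\end{equation}
The bracket is at least $3h/2-2$. By the strong law, there is almost surely an $h_0$, not depending on $n$, such that the inequality holds whenever $h_0\leq h\leq n/2$. For each $h<h_0$ the right side tends to $2h-x$, which almost surely differs from $S_h$. So the indicator of \eqref{reversed} converges almost surely to that of the event defining $\psi(x)$. This proves \eqref{psi}.

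\medskip\noindent\textbf{Step 5: The constant.}
Fix $0<x<2$ and let $\eta=\inf\{h\geq1:S_h\geq2h-x\}$. Since $e^{-2\gamma}=1-\gamma$, the process $M_h=e^{\gamma(S_h-2h)}$ is a martingale with mean one. By lack of memory, the excess $S_h-(2h-x)$ is standard exponential given $\eta=h$. Optional stopping at $\min(\eta,j)$ yields
\[
1=\frac{e^{-\gamma x}}{1-\gamma}\,\PP(\eta\leq j)+\E\big[M_jI(\eta>j)\big].
\]
The last term tends to zero, because $M_j\leq1$ on $\{\eta>j\}$ and $M_j\to0$ almost surely. Hence $\psi(x)=\PP(\eta=\infty)=1-e^{-\gamma(2-x)}$, and
\[
\int_0^2\psi(x)\,dx=1,\qquad\int_0^2x\psi(x)\,dx=2-\frac1\gamma .
\]
As $\lambda\to\infty$, the factor multiplying $\PP(V_n>x)$ in \eqref{density} tends to one uniformly for $0<x<2$ and $|n-\lambda|\leq\lambda^{2/3}$. By \eqref{psi} and bounded convergence, $\E(H\mid\tau=n)\to2-1/\gamma$ uniformly for these $n$. By \eqref{wald} and Chebyshev's inequality, $\tau$ lies in this range with probability tending to one. Since $H$ is bounded, $\E H\to2-1/\gamma$, and \eqref{wald} becomes
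\begin{equation}\label{mean}
\E N'(m)=\lambda+a_2+o(1)\qquad\text{for every fixed }m\geq3 .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{lem1}}]
The lower bound holds because $T\geq m$. For the upper bound, let $n=N'(m')$, which we may assume finite. Let $t=n-h$ be the largest of $m,m+k,m+2k,\ldots$ not exceeding $n$. Then $0\leq h<k$, and $n\geq m'$ gives $\rho n\leq n-2h$. Since $(r-1)Z_r$ is nondecreasing in $r$ and $Z_n\leq n$,
\[
\rho(t-1)Z_t\leq\rho n(n-1)\leq(n-2h)(n-1)=t(t-1)-h(h-1)\leq t(t-1).
\]
Thus $\rho Z_t\leq t$, so $T\leq t\leq n$. Together with $Z_n\leq n$, this gives $N\leq n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
Take expectations in Lemma~\ref{lem1}, noting that $m_i'$ does not depend on $q$. By Step~2, both bounds are asymptotic to $n_i^*$. If $m\geq3$, both equal $n_i^*+a_2+o(1)$ by \eqref{mean}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
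Put $B_i=N_i/n_i^*$. The event $\{N_1=n\}$ is determined by $W_1,\ldots,W_{n-1}$, and likewise for the second sample. So \eqref{rep} gives
\[
d_\alpha\big\{X_{N_1(1)}-Y_{N_2(1)}-(\mu_1-\mu_2)\big\}=G/B_1-G'/B_2,
\]
where $G,G',B_1,B_2$ are independent and $G,G'$ are standard exponential. For $l\geq0$ and $u,v>0$, we have $\PP(G/u-G'/v>l)=g_l(u,v):=ve^{-lu}/(u+v)$. Hence, for any $m\geq2$ and large $q$,
\begin{equation}\label{errors}
\PP(\text{Type I error})=\E g_{l_1}(B_1,B_2),\qquad\PP(\text{Type II error})=\E g_{l_2}(B_2,B_1).
\end{equation}

Now let $m\geq3$. By Lemma~\ref{lem1} and \eqref{fourth}, $\E(N_i-n_i^*)^4=O(q^2)$. The nonnegative variable $\{N_i-N_i'(m)\}/\sqrt{n_i^*}$ has mean tending to zero and is bounded in $L^4$, so it tends to zero in $L^2$. With Theorem~\ref{thm1} and \eqref{wald}, we obtain
\begin{equation}\label{moments}
\E(B_i-1)=\frac{a_2+o(1)}{n_i^*},\qquad\E(B_i-1)^2=\frac{1+o(1)}{n_i^*},\qquad\E|B_i-1|^3=O(q^{-3/2}).
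\end{equation}
Since $e^{-l_1}=2\alpha$, Taylor's formula gives
\[
\frac{g_{l_1}(1+x,1+y)}{\alpha}=1-\Big(l_1+\frac12\Big)x+\frac y2+\Big(\frac{l_1^2+l_1}2+\frac14\Big)x^2-\frac{l_1}2xy-\frac{y^2}4+O(|x|^3+|y|^3).
\]
The remainder bound holds for all $x,y>-1$, because $g_{l_1}$ is smooth near $(1,1)$ and bounded everywhere. Substitute $x=B_1-1$ and $y=B_2-1$, and take expectations. The mixed term is $O(q^{-2})$ by independence, and \eqref{moments} gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
Let $\beta$ be the type II error probability. By \eqref{errors}, \eqref{early} and $N_2\geq N_2'(m)$,
\[
\beta\leq\PP(B_2\leq1/3)+e^{-l_2/3}=O(q^{1-m}).
\]
For a lower bound, consider the event $F=\{d_\alpha U_m^{(2)}\leq m\}\cap\{B_1>1/3\}$. By independence, (c) and \eqref{early},
\[
\PP(F)\sim\frac1{(m-1)!}\left(\frac{m(m-1)}{n_2^*}\right)^{m-1}.
\]
On $F$ we have $T_2=N_2=m$. For large $q$ this gives $B_2\leq B_1$ and $l_2B_2\leq m\delta/\sigma_2$, so \eqref{errors} yields $\beta\geq\frac12e^{-m\delta/\sigma_2}\PP(F)$. Thus $\beta$ has exact order $q^{1-m}$. By Theorem~\ref{thm1}(i), the sampling cost in \eqref{risk} is $O(qe^{-q})$, and so is $R_{\boldsymbol n^*}$. All the assertions follow.
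\end{proof}

\end{document}
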